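# Random Forest Density Estimation as Accurate as the Best Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely a density estimator can match the best of all density trees, chosen by an oracle that knows the density. First of all, we construct a forest in which each tree is scored against the trees already grown. For every density on $\mathbb R^d$ and every sample size $n$, its $L_1$-risk is at most $C\sqrt d$ times the sum of $n^{-1/2}$ and the risk of the best axis-parallel tree. The constant $C$ is universal, and the competing trees may have any size and any cut points. The forest has no tuning parameter and is computable in polynomial time for fixed $d$. Secondly, we prove that the smallest factor attainable by any estimator has order $\sqrt{\min(n,d)}$. Thirdly, for oblique trees, and even for arbitrary convex partitions, the smallest factor is bounded in $n$ if and only if $d\le2$. For $d\ge3$ it equals $n^{(d-3)/(2d+2)}$ up to logarithms. Finally, the best forest cannot be matched even on the line. As an application, our estimator attains the exact minimax order for Hölder densities with polynomial tails, and the usual logarithm-free rate for exponential or vanishing tails, without knowing the smoothness or the tail.

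## 1 Introduction

Histograms on tree partitions are among the most flexible density estimators. Their cells can be small where the density varies, large where it is flat, and coarse in the tails. This flexibility helps only if the data can find a good partition. Hang and Wen (2019) proposed to draw several random trees, keep the one with the best validation score, and average the winners. Their rates come from bounds for a single random tree, so they do not measure what selection achieves. The underlying question is whether selection can do as well as the best of *all* trees.

Such guarantees are classical for estimators with a few smoothing parameters. Devroye and Lugosi (1996, 2004) select a kernel bandwidth, or the bin widths of a regular histogram, whose $L_1$-risk is within a constant factor of the best, up to a small additive term, for every density. They also show that this is impossible for bandwidths that vary freely with location (Devroye and Lugosi, 2000).

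For irregular partitions, the known results have a weaker form. Lugosi and Nobel (1996) prove consistency. Penalized methods restrict the cuts, for instance to dyadic positions, or lose a logarithm (Barron et al., 1999; Klemelä, 2009). Acharya et al. (2017) compete with $p$-bin histograms on the line at an additive cost of order $\sqrt{p/n}$. Diakonikolas et al. (2018) treat fixed dimension with additional logarithmic factors. These bounds charge a partition for its number of cells, which can exceed its true stochastic error by a power of $n$. We know of no constant-factor comparison with the risk of the best irregular histogram, even for $d=1$.

We obtain such a comparison by changing the score. The validation log-likelihood can misrank densities in $L_1$ (Aiyer et al., 2026). We instead score each tree by penalized pairwise comparisons with the current forest. This score is a sum over leaves, so all trees can be searched by dynamic programming.

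The contributions are twofold. *(i)* We prove an oracle inequality over all axis-parallel trees, with no assumption on the density and no logarithmic loss. Its main ingredient is a deviation bound that charges each data-dependent cell the square root of its own mass. *(ii)* We determine how far such an inequality extends. The dependence on $d$ is optimal, oblique cuts are affordable exactly in dimensions one and two, and forests are too strong a benchmark.

Section 2 defines the problem and the estimator. Section 3 states and discusses the main results. Section 4 contains the error analysis, Section 5 all proofs, and Section 6 the conclusion.

## 2 Methodology

### 2.1 Notations

Let $X_1,\dots,X_n$ be independent with law $\mathrm P$ and density $f$ with respect to Lebesgue measure $\mu$ on $\mathbb R^d$. Let $\mathrm D$ be their empirical measure, and write $Qg=\int g\,dQ$ and $B_r=[-r,r]^d$. The symbol $\lesssim$ hides a universal constant, and $\lesssim_d$ a constant depending only on $d$. Logarithms are natural. We put
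$$\phi(w):=\min\{w,\sqrt{w/n}\}.$$

### 2.2 Tree Partitions and the Price of Selection

For a finite family $\pi$ of disjoint sets and a measure $Q$, let
$$f_{Q,\pi}:=\sum_{A\in\pi:\ 0<\mu(A)<\infty}\frac{Q(A)}{\mu(A)}\mathbf 1_A .$$
A *tree partition* arises from $\mathbb R^d$ by finitely many steps, each cutting one cell with a hyperplane. We consider three nested classes:

- $\Pi_{\rm ax}$, the tree partitions with axis-parallel cuts;
- $\Pi_{\rm ob}$, the tree partitions with arbitrary cuts;
- $\Pi_{\rm cv}$, all finite partitions into convex sets.

**Definition 1.** The *oracle risk* and the *price of selection* of a class $\Pi$ are
$$R_n(f,\Pi):=\inf_{\pi\in\Pi}\mathbb E\|f_{\mathrm D,\pi}-f\|_1,\qquad
\rho_n(\Pi):=\inf_{\hat f}\sup_f\frac{\mathbb E\|\hat f-f\|_1}{R_n(f,\Pi)+n^{-1/2}} .$$
Here $\pi$ is non-random but may depend on $f$ and $n$. The supremum is over all densities, and $\hat f$ ranges over all estimators, possibly randomized.

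Some additive term is needed, since the oracle risk vanishes when $f$ is uniform on an unknown box.

### 2.3 Trimmed Density Trees

A *packing* $\mathcal A$ is a finite family of pairwise disjoint compact sets of positive volume, called its cells. We write $h_{\mathcal A}:=f_{\mathrm D,\mathcal A}$. Given $\kappa\ge1$, a packing is *admissible* if each cell contains at least $\kappa$ observations.

For axis-parallel trees we take $\kappa=28d$. A *trimmed tree* on a set $S$ of observations is one of the following:

- a leaf, labelled by the bounding box of a subset of $S$ with at least $\kappa$ points;
- a split of $S$ into two nonempty parts by a threshold in one coordinate, with a trimmed tree on each part.

Let $\mathcal T$ consist of the trimmed trees on the whole sample, together with the empty tree. Almost surely, the labels of each tree form an admissible packing, which we denote by the same symbol as the tree.

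### 2.4 The Scored Random Density Forest

Let $\lambda$ be the universal constant of Proposition 13. For admissible packings define
$$\operatorname{pen}(\mathcal A):=\lambda\sum_{A\in\mathcal A}\sqrt{\kappa\,\mathrm D(A)/n}.$$
The *score* of $\mathcal A'$ against $\mathcal A$ is
$$U(\mathcal A',\mathcal A):=\int\operatorname{sign}(h_{\mathcal A'}-h_{\mathcal A})\Bigl(d\mathrm D-\frac{h_{\mathcal A'}+h_{\mathcal A}}2\,d\mu\Bigr)-\operatorname{pen}(\mathcal A')+\operatorname{pen}(\mathcal A).$$
The score is antisymmetric. Admissibility gives $\operatorname{pen}\le\lambda$, so $|U|\le2+\lambda$.

Put $m=n^2$ and $\beta=n^{-1/2}$. For $t=1,\dots,m$, draw $\mathcal A_t\in\mathcal T$ from the distribution
$$\nu_t(\mathcal A)\propto\exp\Bigl(\beta\sum_{s<t}U(\mathcal A,\mathcal A_s)\Bigr).$$
Equivalently, $\mathcal A_t$ is the best-scored tree after independent Gumbel noise is added to the exponents. The estimator is
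$$\hat f:=\frac1m\sum_{t=1}^m h_{\mathcal A_t}.\tag{1}$$
Its integral is at most one. Completing it to a probability density at most doubles its error.

## 3 Main Results and Statements

For a partition $\pi$ write
$$b(\pi):=\|f_{\mathrm P,\pi}-f\|_1,\qquad v(\pi):=\sum_{A\in\pi}\phi(\mathrm P(A)).$$

### 3.1 Results on Axis-parallel Trees

**Theorem 2.** There are universal constants $C,C'$ such that, for all $n,d\ge1$ and every density $f$ on $\mathbb R^d$, the forest (1) satisfies
$$\mathbb E\|\hat f-f\|_1\le\inf_{\pi\in\Pi_{\rm ax}}\bigl\{21\,b(\pi)+C\sqrt d\,v(\pi)\bigr\}\le C'\sqrt d\,\bigl(R_n(f,\Pi_{\rm ax})+n^{-1/2}\bigr).$$
For $n\ge2$ it is computable with $n^{O(d)}$ operations on real numbers.

**Theorem 3.** For all $n,d\ge1$, we have $\rho_n(\Pi_{\rm ax})\asymp\sqrt{\min(n,d)}$, with universal constants.

### 3.2 Results on Oblique Trees and Convex Partitions

For $n\ge3$ let
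$$\Lambda_{n,d}:=\begin{cases}1,&d\le2,\\ (\log n)^{3/2},&d=3,\\ n^{\frac{d-3}{2d+2}}(\log n)^{\frac2{d+1}},&d\ge4.\end{cases}$$

**Theorem 4.** For $n\ge3$,
$$1\lesssim\rho_n(\Pi_{\rm ob})\le\rho_n(\Pi_{\rm cv})\lesssim_d\Lambda_{n,d}.$$
Moreover, $\rho_n(\Pi_{\rm ob})\gtrsim\sqrt{\log\log n}$ for $d=3$, and $\rho_n(\Pi_{\rm ob})\gtrsim_d n^{(d-3)/(2d+2)}$ for $d\ge4$. In particular, each of the two prices is bounded in $n$ if and only if $d\le2$.

Thus in the plane, one estimator matches the best histogram over all oblique trees, triangulations and Voronoi diagrams simultaneously.

### 3.3 Results on the Best Forest

Define $\rho_n^{\rm forest}$ as in Definition 1, but let the oracle choose any average $\frac1k\sum_{t\le k}f_{\mathrm D,\pi_t}$, with $k$ arbitrary and $\pi_t\in\Pi_{\rm ax}$.

**Theorem 5.** For $d=1$, we have $\rho_n^{\rm forest}\gtrsim n^{1/15}$.

### 3.4 Results on Convergence Rates under Tail Assumptions

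For $0<\alpha\le1$ and $\eta,L>0$, let $\mathcal F$ be the class of densities with $|f(x)-f(y)|\le L|x-y|^\alpha$ for all $x,y$, and $\mathrm P(B_r^c)\le Lr^{-\eta d}$ for all $r\ge1$.

**Corollary 6.** For $n\ge2$, up to constants depending on $\alpha,\eta,L,d$, the risk of (1) on $\mathcal F$ is at most
$$\begin{cases}n^{-\frac{\alpha}{2\alpha+d}},&\eta>1+d/\alpha,\\[2pt] n^{-\frac{\alpha}{2\alpha+d}}\log n,&\eta=1+d/\alpha,\\[2pt] n^{-\frac{\alpha\eta}{(\alpha+d)(1+\eta)}},&\eta<1+d/\alpha.\end{cases}$$
For sufficiently large $L$, this is the order of the minimax risk on $\mathcal F$.

Exponential tails and compact supports fall under the first case.

### 3.5 Comments and Discussions

Theorem 2 does not follow from a bound of the form $\inf_\pi\{b(\pi)+\sqrt{|\pi|/n}\}$, even one without logarithms. On the line, put mass $1-n^{-1/3}$ uniformly on one interval. Divide the rest equally among about $n^{1/3}$ short, widely separated intervals. The oracle risk is $O(n^{-1/2})$, while the bound based on the number of cells has order $n^{-1/3}$.

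Conversely, $v(\pi)\le\sqrt{|\pi|/n}$. So Theorem 2 learns $p$-leaf density trees to error $O(\text{best approximation error})+\varepsilon$ from $O(dp/\varepsilon^2)$ observations.

Corollary 6 covers the three tail assumptions of Hang and Wen (2019). Their exponents are at most $0.22\alpha/(0.44\alpha+2d)$, with a number of splits tuned to the class. We do not claim the exponents in Corollary 6 as new: Goldenshluger and Lepski (2014) obtain adaptive rates of this kind, up to logarithms, under a tail dominance condition. Here the exact orders follow from one inequality that holds for each individual density.

Several ingredients are borrowed.

- The score is a Scheffé comparison (Devroye and Lugosi, 2001), in the antisymmetric form used by Baraud (2021).
- The forest is an approximate maximal lottery (Fishburn, 1984). It is found by multiplicative weights (Freund and Schapire, 1999), with a sum over trees as in Helmbold and Schapire (1997).
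- Lemma 9 combines information-theoretic chaining (Asadi et al., 2018) with conditioning on random coordinates, as in Haussler (1995). We apply it to a double sample, as in Steinke and Zakynthinou (2020).
- The count of acyclic orientations is classical (see Graham et al., 1980). Separators for disjoint polygons appear in Adamaszek and Wiese (2014), and simplicial approximation of convex bodies in Gao and Wellner (2017).
- The lower bound for $d\ge4$ is the standard one for convex supports (Mammen and Tsybakov, 1995). Theorem 5 is a counterpart for forests of Devroye and Lugosi (2000).

The step that removes the logarithm is Lemma 12. When cells are described from large to small, the cost of a cell depends on its own number of points rather than on $n$.

## 4 Error Analysis

### 4.1 Bounding the Approximation Error Term

**Lemma 7.** For every finite partition $\pi$, with $R:=\mathbb E\|f_{\mathrm D,\pi}-f\|_1$,
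$$b(\pi)\le R,\qquad n^{-1/2}\le v(\pi)\le9R+n^{-1/2}.$$

The next result turns the oracle's partition into an admissible candidate. For packings by simplices, $\kappa$ is taken from Lemma 11 below.

**Proposition 8.**

(i) For every $\pi\in\Pi_{\rm ax}$ there is a data-dependent $\mathcal A^*\in\mathcal T$ with
$$\mathbb E\|h_{\mathcal A^*}-f\|_1\le3b(\pi)+C\sqrt d\,v(\pi),\qquad \mathbb E\operatorname{pen}(\mathcal A^*)\le C\sqrt d\,v(\pi).$$

(ii) Let $d\ge2$ and $n\ge3$. For every $\pi\in\Pi_{\rm cv}$ there is a data-dependent admissible packing $\mathcal A^*$ by simplices with rational vertices such that
$$\mathbb E\|h_{\mathcal A^*}-f\|_1+\mathbb E\operatorname{pen}(\mathcal A^*)\lesssim_d b(\pi)+\Lambda_{n,d}\,v(\pi).$$

### 4.2 Bounding the Estimation Error Term

#### 4.2.1 An Entropy Inequality

Let $\mathcal K$ consist of $n$ and the powers $1,2,4,\dots$ smaller than $n$.

**Lemma 9.** Let $\epsilon$ be uniform on $\{\pm1\}^n$, and let $V\in\{-2,\dots,2\}^n$ be a random vector depending on $\epsilon$ in any way. Let $\mathsf H(k)$ be the average of the Shannon entropy of $(V_i)_{i\in I}$ over all $k$-subsets $I\subset\{1,\dots,n\}$. Then
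$$\mathbb E\langle\epsilon,V\rangle\le8\sum_{k\in\mathcal K}\sqrt{n/k}\;\mathsf H(k).$$

The bound is linear in the entropies, so it accommodates partitions of random size.

#### 4.2.2 Bounding the Capacity of Packings

The *trace* of a packing $\mathcal A$ on a finite set $S$ is the family of nonempty sets $A\cap S$, $A\in\mathcal A$.

**Definition 10.** A class of packings has *growth* $\kappa\ge1$ if it is closed under taking subfamilies and the following holds. For all $p\ge1$ and all sets $S$ with $|S|\le2n$, its members with at most $p$ cells have at most $(e+|S|/(\kappa p))^{\kappa p}$ traces on $S$.

**Lemma 11.**

(i) Packings by boxes that can be separated recursively by axis-parallel hyperplanes have growth $28d$. Moreover, $|\mathcal T|\le(e+1)^n$.

(ii) Packings of the plane by triangles have growth $\kappa$ for a universal $\kappa$.

(iii) For $d\ge3$, packings by simplices have growth $(d+1)^2\log(2n+1)$.

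**Lemma 12.** Consider a class with growth $\kappa$, a number $\gamma\in(0,1)$, and a set $S$ with $|S|\le2n$. There is a sub-probability $w_S$ on $\{-1,0,1\}^S$ with the following property. Let $h,h'$ be combinations, with positive coefficients, of the indicators of the cells of packings $\mathcal A,\mathcal A'$ in the class. Then
$$-\log w_S\bigl(\operatorname{sign}(h'-h)|_S\bigr)\le\Psi_S(\mathcal A)+\Psi_S(\mathcal A'),$$
where, with $C_\gamma$ depending only on $\gamma$,
$$\Psi_S(\mathcal A):=2+3\gamma\,\bigl|S\setminus\textstyle\bigcup\mathcal A\bigr|+C_\gamma\displaystyle\sum_{A\in\mathcal A}\kappa\log\Bigl(1+\frac{|S\cap A|}{\kappa}\Bigr).$$

#### 4.2.3 An Oracle Inequality under $L_1$-Norm

**Proposition 13.** There is a universal $\lambda$ for which the following holds. Let $\mathcal A,\mathcal A^*$ be admissible packings from a class with growth $\kappa$, depending measurably on the data and on independent randomness. Then
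$$\mathbb E\|h_{\mathcal A}-f\|_1\le4\,\mathbb EU(\mathcal A^*,\mathcal A)+7\,\mathbb E\|h_{\mathcal A^*}-f\|_1+8\,\mathbb E\operatorname{pen}(\mathcal A^*)+4\lambda n^{-1/2}.$$

## 5 Proofs

### 5.1 Proofs for Section 4

**Proof of Lemma 7.** Jensen's inequality gives $b(\pi)\le R$. The function $\phi$ is subadditive, so $v(\pi)\ge\phi(1)=n^{-1/2}$.

A centered binomial variable $Y$ with variance $u$ has $\mathbb EY^4\le3u^2+u$. By Hölder's inequality,
$$\mathbb E|Y|\ge u/\sqrt{3u+1}\ge\tfrac12\min(u,\sqrt u).$$
Hence $\mathbb E|\mathrm D(A)-\mathrm P(A)|\ge\phi(\mathrm P(A))/4$ whenever $\mathrm P(A)\le1/2$. Since $\mathbb E\|f_{\mathrm D,\pi}-f_{\mathrm P,\pi}\|_1\le2R$, such cells of finite volume contribute at most $8R$ to $v(\pi)$. Cells of infinite volume contribute at most $b(\pi)$. At most one cell has mass above $1/2$, and it contributes at most $n^{-1/2}$. ∎

For Proposition 8(ii) we need a decomposition of convex bodies.

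**Lemma 14.** Every convex body $K\subset\mathbb R^d$, $d\ge2$, contains simplices with disjoint interiors, arranged in generations $j=0,1,\dots$, with two properties. Generation $j$ has $\lesssim_d2^{j(d-1)}$ members. Generations $0,\dots,j$ leave uncovered a volume $\lesssim_d4^{-j}\mu(K)$.

**Proof.** By John's theorem and affine invariance, assume that $K$ lies between the centered balls of radii $1$ and $d$. Its gauge $g$ is convex and $1$-Lipschitz, and $g\ge1/d$ on the boundary of $[-1,1]^d$.

Give each facet $F$ of this cube its Freudenthal triangulation of mesh $2^{1-j}$. These triangulations are nested. Let $g_j$ be linear on the cone over each simplex and agree with $g$ at the vertices of that simplex. Convexity gives $g\le g_{j+1}\le g_j$, so the sets $K_j=\{g_j\le1\}$ increase inside $K$.

The set $K_0$ is a union of $\lesssim_d1$ simplices. Within each cone of level $j\ge1$, the set $K_j\setminus K_{j-1}$ is, up to a null set, a polytope with at most $d+2$ facets. It therefore splits into $\lesssim_d1$ simplices. These form generation $j$.

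The volume of $\{g\le1\}$ in the cone over $F$ is $d^{-1}\int_Fg^{-d}$. Thus $\mu(K\setminus K_j)\lesssim_d\sum_F\int_F(g_j-g)$.

Fix $x\in F$ and a subgradient $u$ of $g$ at $x$. The function $\Delta(y)=g(x+y)-g(x)-\langle u,y\rangle$ is convex and nonnegative. The difference $g_j(x)-g(x)$ is an average of values $\Delta(y)$ with $y$ parallel to $F$ and $\|y\|_1\le r:=d2^{1-j}$. A convex function on an $\ell_1$-ball is maximal at a vertex, so
$$g_j(x)-g(x)\le\sum_{e_l\parallel F}\bigl(g(x+re_l)+g(x-re_l)-2g(x)\bigr).$$
The integral of the $l$th term over $x_l\in[-1,1]$ telescopes, and is at most $2r^2$ by the Lipschitz property. This gives the volume bound. ∎

**Proof of Proposition 8.** For a set $E$, write $b_E=\int_E|f-f_{\mathrm P,\pi}|$. For every fixed set $A$,
$$\mathbb E|\mathrm D(A)-\mathrm P(A)|\le2\phi(\mathrm P(A)),\qquad\mathbb E\sqrt{\mathrm D(A)/n}\le\phi(\mathrm P(A)).\tag{2}$$
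The second bound uses Jensen's inequality and $\sqrt N\le N$ for integers $N\ge0$. If $A$ contains fewer than $\kappa$ observations, then estimating by zero on $A$ costs
$$\mathrm P(A)\le|\mathrm D(A)-\mathrm P(A)|+\sqrt{\kappa\mathrm D(A)/n}.\tag{3}$$
In both parts we discard cells $A$ of zero or infinite volume, at cost $b_A$.

(i) Let $\hat A$ be the bounding box of the observations in $A$. Let $\mathcal A^*$ consist of those $\hat A$ that contain at least $\kappa$ observations. Keeping only the cuts of $\pi$ that separate these boxes shows that they are the labels of a tree in $\mathcal T$. On a retained cell,
$$\int_A|h_{\mathcal A^*}-f|\le b_A+|\mathrm D(A)-\mathrm P(A)|+2\mathrm P(A)\frac{\mu(A\setminus\hat A)}{\mu(A)}\le3b_A+|\mathrm D(A)-\mathrm P(A)|+2\mathrm P(A\setminus\hat A).$$
A new observation falls in $A\setminus\hat A$ only if it becomes one of at most $2d$ coordinatewise extreme points in $A$. By exchangeability,
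$$\mathbb E\mathrm P(A\setminus\hat A)\le\min\{\mathrm P(A),2d/n\}\le\sqrt{2d}\,\phi(\mathrm P(A)).$$
Summing over the cells and using (2) and (3) proves both claims.

(ii) Let $A\in\pi$, and put $w=\mathrm P(A)$ and $x=nw/\kappa$. If $x<1$, discard $A$, at cost $w\le\sqrt\kappa\,\phi(w)\lesssim_d\Lambda_{n,d}\phi(w)$.

Otherwise choose $J\ge0$ with $2^J\le x^{1/(d+1)}<2^{J+1}$, and take generations $0,\dots,J$ of Lemma 14 in the closure of $A$. Shrink them to disjoint closed simplices with rational vertices, losing a volume of at most $4^{-J}\mu(A)$. Let $\mathcal A^*$ consist of those simplices that contain at least $\kappa$ observations.

The part of $A$ outside the simplices has mass $\lesssim_db_A+w4^{-J}$. On a simplex $B$, the $L_1$-distance from $f$ to its mean over $B$ is at most $2b_B$. By (2) and (3), the expected error and penalty of $B$ are therefore
$$\lesssim b_B+\sqrt{\frac{\kappa\mathrm P(B)}n}\lesssim b_B+\frac\kappa n+\sqrt{\frac{\kappa w}n\cdot\frac{\mu(B)}{\mu(A)}},$$
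where we used $\mathrm P(B)\le b_B+w\mu(B)/\mu(A)$. By Cauchy–Schwarz within each generation, the total for $A$ is
$$\lesssim_d b_A+w4^{-J}+2^{J(d-1)}\frac\kappa n+\sqrt{\frac{\kappa w}n}\sum_{j\le J}2^{j(d-3)/2}.$$
By the choice of $J$, the second and third terms are comparable to the summand $j=J$ of the last term. Finally, $\sqrt{w/n}=\phi(w)$, and $x\le n/\kappa$ gives $\sqrt\kappa\sum_{j\le J}2^{j(d-3)/2}\lesssim_d\Lambda_{n,d}$. ∎

**Proof of Lemma 9.** Let $\tau$ be an independent uniform permutation of $\{1,\dots,n\}$. Let $\mathcal G_k$ be generated by $\tau$ and $V_{\tau(1)},\dots,V_{\tau(k)}$, and put $M_k=\mathbb E[V\mid\mathcal G_k]$. Then $M_0$ is constant and $M_n=V$.

The increments $\mathsf H(k+1)-\mathsf H(k)=H(V_{\tau(k+1)}\mid\mathcal G_k)$ are nonnegative. They are nonincreasing, because conditioning reduces entropy. If $k<k'$ are consecutive in $\{0\}\cup\mathcal K$, it follows that
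$$\mathsf H(k+1)-\mathsf H(k)\le\frac{\mathsf H(k+1)}{k+1}\le\frac{2\mathsf H(k')}{k'}.$$
A variable in $[-2,2]$ with largest atom $q$ has variance at most $16(1-q)$ and entropy at least $\log(1/q)\ge1-q$. By symmetry among the unrevealed coordinates,
$$\mathbb E\|M_{k'}-M_k\|_2^2\le\mathbb E\|V-M_k\|_2^2\le32n\,\mathsf H(k')/k'.$$

Write $\mathsf I$ for mutual information. Pinsker's inequality and the independence of the signs give
$$\mathbb E\bigl\|\mathbb E[\epsilon\mid\mathcal G_{k'}]\bigr\|_2^2\le2\sum_i\mathsf I(\epsilon_i;\mathcal G_{k'})\le2\,\mathsf I(\epsilon;\mathcal G_{k'})\le2\mathsf H(k').$$
Since $M_{k'}-M_k$ is $\mathcal G_{k'}$-measurable, Cauchy–Schwarz yields $\mathbb E\langle\epsilon,M_{k'}-M_k\rangle\le8\sqrt{n/k'}\,\mathsf H(k')$. Sum over $k'\in\mathcal K$. ∎

The next two proofs use sequential descriptions. Each item is chosen from a list determined by $S$ and the earlier items. It costs $\log(1/q)$, where $q$ is its weight under a fixed probability on that list, uniform unless stated otherwise. The numbers $e^{-\text{total cost}}$ then sum to at most one.

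**Proof of Lemma 11.** Write $N=|S|$.

(i) Discard the boxes that miss $S$, and suppose that $q\ge1$ remain. A separating tree has at most $4^q$ shapes, $d^q$ choices of coordinates, and $\binom{N-1}{q-1}\le(eN/q)^q$ choices of leaf sizes $N_1,\dots,N_q$. These data determine the points in each leaf, since they give the number of points sent left at every node.

Boxes have VC dimension $2d$. By Sauer's lemma, the box in leaf $j$ has at most $(e+eN_j/(2d))^{2d}$ traces. Put $a_q=e+eN/(2dq)$. By the arithmetic–geometric mean inequality, the total count is at most
$$(8d^2a_q)^q\,a_q^{2dq}\le a_q^{6dq}.$$
The right side increases with $q$. Summing over $q\le p$, and including the empty trace, gives at most
$$a_p^{7dp}\le\bigl(e+N/(28dp)\bigr)^{28dp}.$$
The same count applies to trimmed trees, whose labels are determined by their traces. They have at most $n/\kappa$ leaves. As $y\log(e+n/y)$ increases with $y$, we get $|\mathcal T|\le(e+1)^n$.

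(ii) We use the theorem of Lipton and Tarjan (1979). In a planar graph with $M$ vertices carrying nonnegative weights, one can delete at most $\sqrt{8M}$ vertices so that the rest form two mutually non-adjacent sets, each with at most two thirds of the total weight.

Consider $q\ge1$ disjoint closed triangles. Enlarge them slightly, preserving disjointness and the trace, so that their vertices are generic with respect to $S$ and each other. Enclose them and $S$ in a large triangle. Triangulate it using only these vertices and keeping the given triangles as faces. There are $6q+1$ faces.

Apply the separator theorem to the dual graph, with weight one on the given triangles and zero elsewhere. We obtain $O(\sqrt q)$ separating faces and two non-adjacent sets of faces. The two sets contain $q_1,q_2\le2q/3$ of the given triangles.

Let $S_1$ be the points of $S$ in the union of the first set. The boundary of this union consists of $O(\sqrt q)$ edges. A point belongs to $S_1$ exactly when it lies vertically below an odd number of them. The region below an edge, like a triangle, is an intersection of three halfplanes, so it has $(N+2)^{O(1)}$ traces.

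At cost $O(\sqrt q\log(N+2))$ we can therefore describe $S_1$, $q_1$, $q_2$, and the traces of the given triangles among the separating faces. We then recurse on $S_1$ and $S\setminus S_1$.

Start with at most $p$ triangles, specifying their number at cost $\log(p+1)$. Among the subproblems with $(3/2)^i\le q<(3/2)^{i+1}$, none descends from another. There are thus at most $k_i=p(2/3)^i$ of them, and their point sets are disjoint. By concavity, the total cost is
$$\lesssim\sum_{i\ge0}(3/2)^{i/2}\,k_i\log(2+N/k_i)\lesssim p\log(e+N/p).$$
Since $\log(e+N/p)\le(1+\log\kappa)\log(e+N/(\kappa p))$, a large universal $\kappa$ suffices.

(iii) A halfspace has at most $(N+1)^{d+1}$ traces. So at most $p$ simplices have at most $(2n+1)^{(d+1)^2p}=e^{\kappa p}$ traces. ∎

**Proof of Lemma 12.** We first describe one packing $\mathcal A$. A cell is *large of rank* $i\ge0$ if $2^i\kappa\le|S\cap A|<2^{i+1}\kappa$. Points in the other cells are *loose*. Let $p_i$ count the cells of rank $i$, let $s_*$ count the loose points, and let $s_0$ count the uncovered points. Then
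$$K:=s_*+\kappa\sum_i(i+1)p_i\le3\sum_A\kappa\log(1+|S\cap A|/\kappa).$$

*Step 1.* List the ranks of the large cells in unary, using a separator and an end mark. This costs at most $(1+K)\log3$.

*Step 2.* Proceed from the highest rank downwards. Let $S_i$ be the points outside all cells of rank greater than $i$, a set that is already known. If $p_i>0$, give the trace on $S_i$ of the cells of rank $i$. For $0<a\le1$ we have $\log(e+x)\le\log(e/a)+ax$. Taking $a=\gamma2^{-i}$, the growth condition bounds the cost by
$$\kappa p_i\log(e2^i/\gamma)+\gamma2^{-i}|S_i|.$$
Moreover $|S_i|\le s_0+s_*+\kappa\sum_{l\le i}2^{l+1}p_l$, so
$$\sum_i2^{-i}|S_i|\le2s_0+2s_*+4\kappa\sum_lp_l .$$
This step costs at most $2\gamma s_0+C_\gamma K$.

*Step 3.* Declare each remaining point uncovered, with weight $e^{-\gamma}$, or loose, with weight $1-e^{-\gamma}$. This costs at most $\gamma s_0+C_\gamma K$.

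Carry out Steps 1–3 for both packings, and let $g=\operatorname{sign}(h'-h)$. Give the value of $g$ at every point that is loose for either packing, at cost $\log3$ each. At any other point that is uncovered by one of the packings, $g$ is already determined, because the coefficients are positive.

The remaining points lie in large cells of both packings. Form the bipartite graph joining two large cells when they share a point of $S$. Orient each edge toward the larger coefficient. Do this twice, breaking all ties first toward $\mathcal A$ and then toward $\mathcal A'$. Both orientations are acyclic, and together they determine $g$ at the remaining points.

An acyclic orientation is determined by its out-degrees. Indeed, if two orientations have equal out-degrees, the edges on which they differ form a balanced digraph. Unless it is empty, this digraph contains a directed cycle.

The degree of a cell $A$ is at most $|S\cap A|$. Each large cell therefore costs a further
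$$2\log(1+|S\cap A|)\le2\kappa\log(1+|S\cap A|/\kappa).$$
Let $w_S(u)$ be the sum of $e^{-\text{cost}}$ over the descriptions that yield $u$. Adding the costs proves the lemma. ∎

**Proof of Proposition 13.** Write $h=h_{\mathcal A}$, $h^*=h_{\mathcal A^*}$ and $g=\operatorname{sign}(h-h^*)$.

Let $Y_i^\pm$, $i\le n$, be independent with law $\mathrm P$, and let $\epsilon$ be independent uniform signs. Realize the sample as $X_i=Y_i^{\epsilon_i}$. Let $\mathrm D'$ be the empirical measure of the other $n$ points. It is independent of the sample and of both packings. With $V_i=g(Y_i^+)-g(Y_i^-)$,
$$\mathbb E(\mathrm D-\mathrm P)g=\mathbb E(\mathrm D-\mathrm D')g=n^{-1}\mathbb E\langle\epsilon,V\rangle .$$

Condition on all the $Y_i^\pm$. For an index set $I$ put $S_I=\{Y_i^\pm:i\in I\}$. The vector $(V_i)_{i\in I}$ is a function of $g|_{S_I}$. By Gibbs' inequality and Lemma 12, its entropy is at most $\mathbb E[\Psi_{S_I}(\mathcal A)+\Psi_{S_I}(\mathcal A^*)]$.

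Put $Q=\mathrm D+\mathrm D'$, and let $O_{\mathcal B}$ be the set left uncovered by a packing $\mathcal B$. The average of $|S_I\cap B|$ over $k$-subsets $I$ is $kQ(B)$. By concavity,
$$\mathsf H(k)\le\mathbb E\sum_{\mathcal B=\mathcal A,\mathcal A^*}\Bigl[2+3\gamma kQ(O_{\mathcal B})+C_\gamma\sum_{B\in\mathcal B}\kappa\log\bigl(1+kQ(B)/\kappa\bigr)\Bigr].$$
We have $\sum_{k\in\mathcal K}k^{-1/2}\lesssim1$ and $\sum_{k\in\mathcal K}k^{1/2}\lesssim\sqrt n$. For every $a>0$ we also have
$$\sum_{k\in\mathcal K}k^{-1/2}\log(1+ak)\lesssim\sqrt a,$$
because $x^{-1/2}\log(1+x)$ is uniformly summable along two-sided geometric sequences of ratio two.

Apply Lemma 9 and remove the conditioning. Jensen's inequality allows us to replace $\mathrm D'$ by $\mathrm P$. With a universal $C_1$,
$$\mathbb E(\mathrm D-\mathrm P)g\le\frac{C_1}{\sqrt n}+\mathbb E\sum_{\mathcal B=\mathcal A,\mathcal A^*}\Bigl[C_1\gamma(\mathrm D+\mathrm P)(O_{\mathcal B})+C_\gamma'\sum_{B\in\mathcal B}\sqrt{\frac{\kappa(\mathrm D+\mathrm P)(B)}n}\Bigr].$$

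Put $e_{\mathcal B}=\|h_{\mathcal B}-f\|_1$. Each of the quantities
$$\mathrm P(O_{\mathcal B}),\qquad \mathrm D(O_{\mathcal B})=\int(f-h_{\mathcal B})\,d\mu,\qquad \sum_{B\in\mathcal B}|\mathrm P(B)-\mathrm D(B)|$$
is at most $e_{\mathcal B}$. Fix $\gamma$ so that $2C_1\gamma\le1/8$. Admissibility gives $\kappa/n\le\sqrt{\kappa\mathrm D(B)/n}$. Together with $ab\le a^2/8+2b^2$, this yields
$$C_\gamma'\sqrt{\frac{\kappa(\mathrm D+\mathrm P)(B)}n}\le\frac18|\mathrm P(B)-\mathrm D(B)|+\bigl(\sqrt2C_\gamma'+2C_\gamma'^2\bigr)\sqrt{\frac{\kappa\mathrm D(B)}n}.$$
Take $\lambda=\max\{C_1,\sqrt2C_\gamma'+2C_\gamma'^2\}$. Then
$$\mathbb E(\mathrm D-\mathrm P)g\le\mathbb E\bigl[\tfrac14e_{\mathcal A}+\tfrac14e_{\mathcal A^*}+\operatorname{pen}(\mathcal A)+\operatorname{pen}(\mathcal A^*)\bigr]+\lambda n^{-1/2}.\tag{4}$$

On the other hand,
$$\int(-g)\Bigl(f-\frac{h+h^*}2\Bigr)d\mu\ge\frac12\|h-h^*\|_1-e_{\mathcal A^*}\ge\frac12e_{\mathcal A}-\frac32e_{\mathcal A^*}.$$
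Hence
$$U(\mathcal A^*,\mathcal A)\ge\tfrac12e_{\mathcal A}-\tfrac32e_{\mathcal A^*}-(\mathrm D-\mathrm P)g-\operatorname{pen}(\mathcal A^*)+\operatorname{pen}(\mathcal A).$$
Take expectations, insert (4), and rearrange. ∎

### 5.2 Proofs for Section 3

**Proof of Theorem 2.** Let $W_t=\sum_{\mathcal A\in\mathcal T}\exp\bigl(\beta\sum_{s\le t}U(\mathcal A,\mathcal A_s)\bigr)$. By Hoeffding's lemma,
$$\log\frac{W_t}{W_{t-1}}\le\beta\int U(\mathcal A,\mathcal A_t)\,d\nu_t(\mathcal A)+\frac{\beta^2(2+\lambda)^2}2 .$$
Given the data and the earlier trees, $\mathcal A_t$ has law $\nu_t$. By antisymmetry, the integral has mean zero.

Let $\mathcal A^*$ come from Proposition 8(i). We have $W_0\le(e+1)^n$ and $\log W_m\ge\beta\sum_tU(\mathcal A^*,\mathcal A_t)$. Therefore
$$\mathbb E\,\frac1m\sum_tU(\mathcal A^*,\mathcal A_t)\le\frac{n\log(e+1)}{\beta m}+\frac{\beta(2+\lambda)^2}2\lesssim n^{-1/2}.$$
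Apply Proposition 13 with $\mathcal A$ drawn uniformly from $\mathcal A_1,\dots,\mathcal A_m$. By convexity, $\mathbb E\|\hat f-f\|_1\le\mathbb E\|h_{\mathcal A}-f\|_1$. Proposition 8(i) and Lemma 7 now give both inequalities.

For the computation, note that disjointness of the cells gives
$$U(\mathcal A,\mathcal A_s)=U(\emptyset,\mathcal A_s)+\sum_{A\in\mathcal A}\bigl[U(\{A\},\mathcal A_s)-U(\emptyset,\mathcal A_s)\bigr].$$
Thus $\nu_t(\mathcal A)\propto\prod_{A\in\mathcal A}\omega_t(A)$, with weights computable from counts and volumes of intersections of boxes. The total weight of the trimmed trees on $S$ satisfies
$$Z(S)=\sum_{\text{labels }A}\omega_t(A)+\sum_{\text{splits }(S_1,S_2)}Z(S_1)Z(S_2).$$
Every set $S$ that occurs is the trace of a box. So there are at most $n^{2d}$ such sets, and at most $n^{2d}$ labels. Compute $Z$ bottom-up and sample top-down, giving the empty tree weight one. All $n^2$ rounds take $n^{O(d)}$ operations. ∎

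The lower bounds use Assouad's argument with biased coins.

**Lemma 15.** Let $f_\sigma$, $\sigma\in\{0,1\}^M$, be densities, let $G_1,\dots,G_M$ be disjoint sets, and let $0<\theta\le1/5$. Suppose that, whenever $\sigma'$ arises from $\sigma$ by changing $\sigma_i$ from $1$ to $0$,
$$\int_{G_i}|f_\sigma-f_{\sigma'}|\ge\delta_i,\qquad \chi^2:=\int\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le\frac1n\log\frac2{5\theta}.$$
If the $\sigma_i$ are independent Bernoulli$(\theta)$, every estimator has Bayes $L_1$-risk at least $\frac\theta2\sum_i\delta_i$.

**Proof.** Fix all coordinates except the $i$th, and let $P_1,P_0$ be the two laws of the sample. By the triangle inequality, the Bayes error on $G_i$ is at least
$$\delta_i\int\min\{\theta\,dP_1,(1-\theta)\,dP_0\}\ge\delta_i\,\theta\,P_1\Bigl(\frac{dP_1}{dP_0}\le\frac{1-\theta}\theta\Bigr).$$
The $P_1$-mean of $dP_1/dP_0$ is $(1+\chi^2)^n\le(1-\theta)/(2\theta)$. By Markov's inequality, the probability is at least $1/2$. Sum over $i$. ∎

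For any prior, the price is at least the Bayes risk divided by the prior mean of $R_n+n^{-1/2}$. We take $\theta=1/5$ unless stated otherwise.

**Proof of Theorem 3.** The upper bound follows from Theorem 2 and the zero estimator.

For the lower bound, put $s=\min(n,d)$ and $p=\lceil n/s\rceil$. Place $p$ disjoint unit cubes along the first axis. In cube $a$, shorten side $l\le s$ to length $1-\sigma_{al}/(4s)$. Let $f_\sigma$ spread mass $1/p$ uniformly on each resulting box. A tree with these boxes as leaves has no bias and has risk at most $\sqrt{p/n}\le\sqrt{2/s}$.

Changing one coordinate of $\sigma$ gives $\chi^2=1/(p(4s-1))\le1/(3n)$. Let $G_{al}$ be the part of cube $a$ that lies in the $l$th removable slab and in no other. Its volume is at least $3/(16s)$, so we may take $\delta_{al}=3/(16ps)$. By Lemma 15 the Bayes risk is at least $3/160$. Hence $\rho_n(\Pi_{\rm ax})\gtrsim\sqrt s$. ∎

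**Proof of Theorem 4.** The price increases with the class, and the three classes coincide for $d=1$. Theorem 3 therefore gives the case $d=1$ and the constant lower bound.

*Upper bound for $d\ge2$.* Work with the countable family of admissible packings by rational simplices, and put $\Gamma(\mathcal A)=\sup_{\mathcal A'}U(\mathcal A',\mathcal A)$. Let $\hat{\mathcal A}$ minimize $\Gamma$ to within $n^{-1/2}$. The estimator is $h_{\hat{\mathcal A}}$.

Take $\mathcal A^*$ from Proposition 8(ii), and choose $\tilde{\mathcal A}$ with $U(\tilde{\mathcal A},\mathcal A^*)\ge\Gamma(\mathcal A^*)-n^{-1/2}$. By antisymmetry,
$$U(\mathcal A^*,\hat{\mathcal A})+U(\mathcal A^*,\tilde{\mathcal A})\le2n^{-1/2}.$$
Add the inequalities of Proposition 13 for $\hat{\mathcal A}$ and $\tilde{\mathcal A}$. This gives
$$\mathbb E\|h_{\hat{\mathcal A}}-f\|_1\le14\,\mathbb E\|h_{\mathcal A^*}-f\|_1+16\,\mathbb E\operatorname{pen}(\mathcal A^*)+8(\lambda+1)n^{-1/2}.$$
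Proposition 8(ii) and Lemma 7 complete the upper bound.

For the lower bounds we use the unit ball $K$. For $t\le1/4$ it has $\asymp_dt^{-(d-1)/2}$ disjoint caps of height $t$, each of volume $\asymp_dt^{(d+1)/2}$.

*Lower bound for $d\ge4$.* Take $t=c_dn^{-2/(d+1)}$ with $c_d$ small. Let $f_\sigma$ be uniform on $K$ minus the caps with $\sigma_i=1$. Lemma 15 applies, with the caps as the sets $G_i$, and gives Bayes risk $\gtrsim_dn^{-2/(d+1)}$.

The support is convex. It can be approximated arbitrarily well from outside by a polytope, which is a leaf of an oblique tree. Hence $R_n(f_\sigma,\Pi_{\rm ob})=0$, and the price is $\gtrsim_dn^{1/2-2/(d+1)}$.

*Lower bound for $d=3$.* We may assume that $n$ is large. Put $J=\lfloor\frac14\log_4n\rfloor$, $\theta=1/J$ and $t_j=4^{-j}$. At each level $j=1,\dots,J$ fix $\asymp1/t_j$ disjoint caps of height $t_j$. For a small constant $c$ let
$$a_j=\frac c{t_j}\sqrt{\frac{\log J}n}\le1 .$$
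The vector $\sigma$ selects caps. On $K$, let $u_\sigma=1+a_j$, where $j$ is the highest level of a selected cap containing the point. Let $u_\sigma=1$ if there is no such cap. Put $Z_\sigma=\int_Ku_\sigma$ and $f_\sigma=u_\sigma\mathbf 1_K/Z_\sigma$.

Deselecting a cap $E$ of level $j$ gives $0\le u_\sigma-u_{\sigma'}\le a_j\mathbf 1_E$. Since $1\le u_\sigma\le2$,
$$n\chi^2\lesssim na_j^2t_j^2=c^2\log J.$$
For small $c$, the condition of Lemma 15 holds.

Let $G_E=E\cap\{|x|<1-t_j/4\}$. These sets are disjoint and have volume $\asymp t_j^2$. The set $G_E$ meets no cap of higher level, so on it $u_\sigma-u_{\sigma'}\ge3a_j/4$. As $\mu(E)/\mu(K)<1/20$, on $G_E$ we obtain
$$Z_\sigma(f_\sigma-f_{\sigma'})=u_\sigma-u_{\sigma'}-u_{\sigma'}\frac{Z_\sigma-Z_{\sigma'}}{Z_{\sigma'}}\ge\frac{a_j}2 .$$
The Bayes risk is therefore $\gtrsim J^{-1}\sum_jt_j^{-1}a_jt_j^2\asymp\sqrt{(\log J)/n}$.

The oracle encloses $K$ in an arbitrarily close polytope. It then cuts off the selected caps, from the highest level to the lowest. The bias is arbitrarily small. The stochastic error is at most
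$$\sum_A\sqrt{\mathrm P(A)/n}\lesssim n^{-1/2}\Bigl(1+\sum_{\text{selected caps}}t_j\Bigr),$$
which has prior mean $O(n^{-1/2})$. Hence the price is $\gtrsim\sqrt{\log J}\asymp\sqrt{\log\log n}$. ∎

**Proof of Theorem 5.** Divide $[0,1]$ into blocks of length $\delta=1/\lceil n^{1/3}\rceil$. On block $i$ put
$$\xi(y)=\sigma_i\frac\delta{4\pi}\sin\frac{2\pi y}\delta .$$
Then $|\xi'|\le1/2$, and $T(y)=y+\xi(y)$ is an increasing bijection that preserves each block. Let $f_\sigma=\frac12+T^{-1}$ on $[0,1]$. This is a density, because $\int\xi=0$.

Changing $\sigma_i$ affects only block $i$. The change has $L_1$-norm $\asymp\delta^2$ and $\chi^2\le2\delta^3/(4\pi)^2$. By Lemma 15, the Bayes risk is $\gtrsim n^{-1/3}$.

Put $r=n^{-1/5}$. The oracle cuts at $0$, at $1$, and at the images under $T$ of a uniformly shifted grid of mesh $r$. For $y\in[r,1-r]$, the cell of $T(y)$ is $T([a,a+r])$, with $a$ uniform on $[y-r,y]$. Integration by parts shows that the mean of $T^{-1}$ on this cell is
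$$a+\frac r2+\frac{\frac r2\bigl(\xi(a)+\xi(a+r)\bigr)-\int_a^{a+r}\xi}{r+\xi(a+r)-\xi(a)} .$$
The integral of $\xi$ over any interval is $O(\delta^2)$, and the denominator is at least $r/2$. So the fraction equals $\frac12(\xi(a)+\xi(a+r))+O(\delta^2/r)$. Averaging over $a$, the whole expression has mean $y+O(\delta^2/r)$.

The remaining points form a set of length $O(r)$, on which the bias is at most $r$. By the law of large numbers, some finite forest has integrated bias $O(\delta^2/r+r^2)$. Its stochastic error is $O((nr)^{-1/2})$, by convexity. The oracle risk is thus $O(n^{-2/5})$ for every $\sigma$, and the price is $\gtrsim n^{2/5-1/3}=n^{1/15}$. ∎

**Proof of Corollary 6.** Constants may depend on $\alpha,\eta,L,d$. Put $u_j=2^{-jd(1+\eta)}$, and let $J$ be the largest integer with $u_J\ge n^{-\alpha/(\alpha+d)}$. Choose powers of two $s_j\le1$ with $s_j\asymp(u_j/n)^{1/(2\alpha+d)}$. Then $s_j^\alpha\lesssim u_j$ for $j\le J$, and $s_J^\alpha\asymp u_J$.

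Shell $0$ is $B_1$, and shell $j\ge1$ is $B_{2^j}\setminus B_{2^{j-1}}$. An axis-parallel tree can isolate $B_{2^J}$, peel off each shell in slabs, and divide shell $j$ into cubes of side $s_j$.

Shell $j$ has mass $\lesssim2^{jd}u_j$. It contributes $\lesssim2^{jd}s_j^\alpha$ to $b(\pi)$. By Cauchy–Schwarz, it contributes $\lesssim2^{jd}\sqrt{u_j/(ns_j^d)}\asymp2^{jd}s_j^\alpha$ to $v(\pi)$. The mass outside $B_{2^J}$ is $\lesssim2^{Jd}u_J\asymp2^{Jd}s_J^\alpha$. By Theorem 2, the risk is at most a constant times
$$\Sigma:=\sum_{j\le J}2^{jd}s_j^\alpha\asymp n^{-\frac\alpha{2\alpha+d}}\sum_{j\le J}2^{jd\left(1-\frac{\alpha(1+\eta)}{2\alpha+d}\right)} .$$
This has the stated order in each of the three cases.

For the lower bound, start from $f_0\propto(1+|x|)^{-d(1+\eta)}$, which is $\asymp u_j$ on shell $j$. Fix a nonzero Lipschitz function $\psi$, supported in the unit cube, with integral zero. On each cube $z+[0,s_j]^d$ of shell $j\le J$, add $\sigma_z\,c\,s_j^\alpha\,\psi((x-z)/s_j)$.

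For small $c$, the resulting densities lie between $f_0/2$ and $3f_0/2$. For large $L$, they belong to $\mathcal F$. Changing one coordinate of $\sigma$ gives $\chi^2\lesssim c^2s_j^{2\alpha+d}/u_j\lesssim c^2/n$. Lemma 15, with the cubes as the sets $G_i$, gives Bayes risk $\gtrsim\Sigma$. ∎

## 6 Conclusion

For every density, a forest whose trees are scored against one another matches the best axis-parallel density tree, up to a factor of order $\sqrt d$ and a parametric term. No estimator improves the order of this factor when $n\ge d$. A factor independent of $n$ is attainable for oblique trees exactly when $d\le2$, and is unattainable for forests already on the line.

Three points remain unresolved. The bounds of Theorem 4 for $d\ge3$ differ by logarithmic factors. The estimator for convex partitions has no running-time guarantee. The forest (1), although polynomial for fixed $d$, has large constants and is not proposed as a practical implementation.
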